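# The SIML method with harmonic tags

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the SIML estimator of integrated covariance, as formulated by J. Akahori, R. Namba and A. Watanabe, each observation interval carries a point at which the cosines are evaluated. We call it the tag, and ask how the tags should be chosen for nonsynchronous observations without noise. On every sampling scheme, suitable tags make the SIML estimator as accurate as any positive semidefinite quadratic estimator, up to a factor depending only on the number of assets. On homogeneous schemes the best tags are the voltages of an electrical network, and we find the exact minimax constant. Under Poisson sampling, the optimal error in this class is of order $n^{-2/5}$ for three or more assets, but $n^{-2/5}(\log n)^{-1/5}$ for two. The SIML estimator reaches the latter rate only if its tags leave their own intervals.

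## 1. Introduction

### 1.1 The Problem

Let $J\ge2$, let $W$ be a Wiener process of any finite dimension, and let
$$X^j_t=X^j_0+\int_0^t b^j(s)\,ds+\int_0^t\sigma^j(s)\cdot dW_s,\qquad j=1,\dots,J,\quad t\in[0,1].$$
The component $X^j$ is observed at $0=t^j_0<\dots<t^j_{n_j}=1$. We write $\Pi$ for this scheme and $I^j_k=[t^j_{k-1},t^j_k)$. The target is $\int_0^1\Sigma(s)\,ds$, where $\Sigma^{j,j'}=\sigma^j\cdot\sigma^{j'}$.

Let $\mathcal M$ be the class of such processes whose coefficients are progressively measurable, with $|b^j|\le1$ and $\Sigma^{j,j}\le1$. We judge an estimator $V$ by its worst error on the variance of a portfolio:
$$\mathcal R(V)=\sup_{X\in\mathcal M}\ \sup_{\max_j|c_j|\le1/J}\mathbf E\Big[\Big(c^\top\Big(V-\int_0^1\Sigma\,ds\Big)c\Big)^2\Big].$$
The risk $\mathcal R_0(V)\le\mathcal R(V)$ is defined likewise over the subclass $\mathcal M_0$ in which $b=0$ and $\sigma$ is deterministic. Random schemes are independent of $X$, and risks are conditional on the scheme.

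Let $\mathcal Q$ be the class of symmetric matrices $V$ whose entries are quadratic forms in the observed increments, and which are positive semidefinite for all data. The coefficients may depend on $\Pi$ in any way. Let $\mathcal Q_1$ consist of those $V\in\mathcal Q$ that are unbiased when $X$ is a standard Brownian motion in $\mathbf R^J$. This normalization is needed only for exact constants.

### 1.2 The SIML method and its tags

Let $H$ be the space of $f=(f^1,\dots,f^J)$ such that $f^j$ is constant on each $I^j_k$ and left-continuous at $1$. A system of *tags* is a $\varphi\in H$ with values in $[0,1]^J$. Put $\omega_l=(l-\frac12)\pi$ and $\chi_l(x)=\sqrt2\cos\omega_lx$. For weights $w_1\ge\dots\ge w_m\ge0$ with sum one, set
$$V^{j,j'}_{w,\varphi}=\sum_{l=1}^m w_l\int_0^1\chi_l(\varphi^j)\,dX^j\int_0^1\chi_l(\varphi^{j'})\,dX^{j'}.\tag{1.1}$$
This estimator belongs to $\mathcal Q$. We write $V_{m,\varphi}$ when $w_l=1/m$.

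Up to a scalar tending to one, $V_{m,\varphi}$ is the separating information maximum likelihood (SIML) estimator of Kunitomo and Sato (see [13]), in the form given by Akahori, Namba and Watanabe [2]. In [2] the tags are taken as given and satisfy

**(A1)** the value of $\varphi^j$ on $I^j_k$ lies in $[t^j_{k-1},t^j_k]$.

An example there shows that a poor choice can destroy consistency. We ask the opposite question: *how much can be gained by choosing the tags well?* The answer has three parts.

1. On every scheme, the tags alone achieve whatever any estimator in $\mathcal Q$ achieves, up to a factor depending only on $J$ (Theorem 2.4).
2. On homogeneous schemes, each tag should be the time average, over its own interval, of the tags of the other assets. With parabolic weights, these *harmonic tags* are asymptotically minimax in $\mathcal Q_1$, including the constant (Theorem 3.6).
3. For Poisson times with intensities of order $n$, the minimax risk in $\mathcal Q$ has order $n^{-4/5}$ if $J\ge3$, and $(n^2\log n)^{-2/5}$ if $J=2$. Under (A1), $V_{m,\varphi}$ cannot obtain the logarithmic gain (Theorem 4.4).

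### 1.3 SIML among positive semidefinite estimators

The SIML estimator is a relative of the Fourier estimator of Malliavin and Mancino [15]. Clément and Gloter [9] analysed the bias that nonsynchronous sampling causes in the latter. The closest work to ours is that of Park, Hong and Linton [17] on weighted Fourier estimators. For comparable sample sizes and no noise, their balance of bias and variance gives an error of order $n^{-2/5}$. Other positive constructions appear in [1, 5, 8], and calendar, trade and volume clocks are compared in [7]. These papers study particular families. We know of no earlier lower bound over all of $\mathcal Q$ in the present setting, and of no member of $\mathcal Q$ shown to beat $n^{-2/5}$ under Poisson sampling.

The restriction to $\mathcal Q$ matters. The Hayashi–Yoshida estimator [11] has error of order $n^{-1/2}$ but is not positive semidefinite. Its projection onto the positive cone keeps that rate but is not quadratic.

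Several ingredients are borrowed. Parabolic weights are classically optimal among positive kernel estimators [4]. The matrix of overlaps of observation intervals appears in the likelihood theory of Ogihara and Yoshida [16]. For voltages and flows see [14], and for harmonic coordinates in homogenization see [6]. The logarithm is of the kind known for random chains whose resistances just fail to be integrable [3].

### 1.4 Organization of the rest of the paper

Section 2 treats arbitrary schemes, Section 3 the harmonic tags, and Section 4 Poisson sampling. Each section develops its ingredients first and ends with its theorem. Two longer proofs are placed in the Appendices.

## 2. The SIML estimator on an arbitrary sampling scheme

### 2.1 Setting

For $f,g\in H$, put $\bar f=J^{-1}\sum_jf^j$ and
$$\Gamma(f,g)=\frac1J\sum_j(f^j-\bar f)(g^j-\bar g)=\frac1{2J^2}\sum_{j,j'}(f^j-f^{j'})(g^j-g^{j'}).$$
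We write $\Gamma(f)=\Gamma(f,f)$ and
$$\mathcal E(f)=\int_0^1\Gamma(f)\,dt,\qquad\|f\|^2=\frac1J\sum_j\int_0^1(f^j)^2dt=\int_0^1\bar f^2dt+\mathcal E(f).$$
For $F\in H^L$, each $F^j$ takes values in $\mathbf R^L$, and these quantities are summed over the coordinates. Lebesgue measure is denoted by $|\cdot|$, and $K_J$ stands for constants depending only on $J$.

Let $D(x)=\sum_lw_l\cos\omega_lx$ and $\Omega=\sum_lw_l\omega_l^2$. The kernel of (1.1) is
$$\mathcal D^{j,j'}(u,s)=D\big(\varphi^j(u)-\varphi^{j'}(s)\big)+D\big(\varphi^j(u)+\varphi^{j'}(s)\big).\tag{2.1}$$
We have
$$0\le1-D(x)\le\frac{\Omega x^2}2,\qquad|D(x)|\le1\wedge\frac{w_1}{2\operatorname{dist}(x,2\mathbf Z)}.\tag{2.2}$$
The second bound follows by Abel summation from $\sum_{l\le k}\cos\omega_lx=\sin(k\pi x)/(2\sin(\pi x/2))$.

### 2.2 Discussions on the risk

**Lemma 2.1.** *Let $F\in H^L$, $V^{j,j'}=\langle\int F^jdX^j,\int F^{j'}dX^{j'}\rangle$ and $\mathcal D^{j,j'}(u,s)=\langle F^j(u),F^{j'}(s)\rangle$. Put*
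$$B=\frac1{J^2}\sum_{j,j'}\int_0^1|\mathcal D^{j,j'}(s,s)-1|\,ds,\qquad S=\max_{j,j'}\iint\mathcal D^{j,j'}(u,s)^2\,du\,ds.$$
*Then $\mathcal R_0(V)\le B^2+2S$ and $\mathcal R(V)\le32(B^2+2S)$.*

*Proof.* By Itô's formula,
$$V^{j,j'}-\int_0^1\Sigma^{j,j'}ds=\int_0^1(\mathcal D^{j,j'}(s,s)-1)\Sigma^{j,j'}(s)\,ds+Z+Z',$$
where $Z,Z'$ are the iterated integrals of $\mathcal D^{j,j'}$ over $\{u<s\}$ and $\{s<u\}$. The first terms contribute at most $B$ to the error on a portfolio.

In $\mathcal M$ we have $\mathbf E(\int Y\,dX^j)^2\le4\,\mathbf E\int Y^2ds$ for progressive $Y$. Applying this twice gives $\mathbf E(Z+Z')^2\le32S$. Hence $\mathcal R(V)\le(B+\sqrt{32S})^2\le 2B^2+64S$.

In $\mathcal M_0$ the factor $4$ becomes $1$, the first term is deterministic, and $Z+Z'$ is centred. ∎

Conversely, positivity forces every good estimator to have small energy $\mathcal E$. For $V\in\mathcal Q$, the form $Q=J^{-2}\sum_{j,j'}V^{j,j'}$ is nonnegative, so it is a sum of squares of linear forms. Thus, for some $L$ and $F\in H^L$,
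$$Q=\Big|\frac1J\sum_j\int_0^1F^jdX^j\Big|^2.\tag{2.3}$$

**Lemma 2.2.** *Let $V\in\mathcal Q$ and $F$ satisfy (2.3). Put*
$$\varepsilon=\mathcal R_0(V)^{1/2},\qquad\beta=\mathcal E(F),\qquad v=\iint\langle\bar F(u),\bar F(s)\rangle^2du\,ds.$$
*Then*
$$\int_0^1\big||\bar F|^2-1\big|\,dt\le2\varepsilon,\qquad2v\le\varepsilon^2,\qquad\beta\le J\varepsilon.$$
*In particular $\varepsilon>0$. If $V\in\mathcal Q_1$, then $\beta^2+2v\le\varepsilon^2$.*

*Proof.* Take $c_j=1/J$. If $dX^j=1_A\,dW^1$ for all $j$, the bias of $Q$ is $\int_A(|\bar F|^2-1)$. Choosing $A=\{|\bar F|>1\}$ and its complement gives the first bound. For $A=[0,1]$ the variance of $Q$ is $2v$, which gives the second.

If $X^j=W^j-J^{-1}\sum_{i\le J}W^i$, the target is $0$ and $\mathbf EQ=\beta/J$. This gives the third bound.

Finally, $V\in\mathcal Q_1$ implies $\|F\|^2=1$. The bias for $A=[0,1]$ is then $-\beta$. ∎

### 2.3 Discussions on the construction of tags

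We now unroll the vector-valued function $F$ onto a line. The aim is to keep the energy small without bringing distant values together.

**Lemma 2.3.** *In the situation of Lemma 2.2, there is a nonnegative $\psi\in H$ with $\mathcal E(\psi)\le\beta$ such that the numbers $p^j_i=|\{t:i\le10\psi^j(t)<i+1\}|$ satisfy $\sum_{i\ge0}(p^j_i)^2\le K_J\varepsilon^2$ for each $j$.*

*Proof.* Form a graph with one vertex for each $I^j_k$, carrying the value of $F^j$ on that interval. Join two vertices if the closures of their intervals meet. The length of the edge is the Euclidean distance between their values. Let $\psi$ be the shortest-path distance from $I^1_1$. Then $|\psi^j-\psi^{j'}|\le|F^j-F^{j'}|$ pointwise, so $\mathcal E(\psi)\le\beta$.

Let
$$A=\Big\{t<1:\ \max_j|F^j(t)-\bar F(t)|\le\tfrac1{10},\ \ |\bar F(t)|^2\ge\tfrac12\Big\}.$$
By Lemma 2.2 and Markov's inequality, $|A^c|\le(100J^2+4)\varepsilon$.

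Take $s<t$ in $A$, and a shortest path to the interval of asset $j$ that contains $t$. The intervals along the path cover $[0,t]$. So one of them, belonging to some asset $j'$, contains $s$. Therefore
$$\psi^j(t)\ge\psi^{j'}(s)+|F^{j'}(s)-F^j(t)|\ge\psi^j(s)+|\bar F(s)-\bar F(t)|-\tfrac4{10}.$$
If $|\psi^j(t)-\psi^j(s)|\le\frac1{10}$, this gives $|\bar F(s)-\bar F(t)|\le\frac12$, and hence $\langle\bar F(s),\bar F(t)\rangle\ge\frac38$. Splitting each level set into its parts in $A$ and $A^c$, we obtain
$$\sum_i(p^j_i)^2\le2\big(\tfrac83\big)^2v+2|A^c|^2\le K_J\varepsilon^2.\qquad∎$$

### 2.4 Statement and a proof

**Theorem 2.4 (Universality of the SIML estimator).** *For every scheme $\Pi$ and every $V\in\mathcal Q$, there are an integer $m$ and tags $\varphi$ such that*
$$\mathcal R(V_{m,\varphi})\le K_J\,\mathcal R_0(V).$$

*Proof.* Take $\psi$ from Lemma 2.3 and an integer $m\ge\max(1/\varepsilon,2\max\psi)$. Put $\varphi=\frac14+\psi/m$. All tags lie in $[\frac14,\frac34]$, so the second term of (2.1) is at most $1/m\le\varepsilon$ in absolute value. By (2.2),
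$$B\le\Omega\,\mathcal E(\varphi)+\varepsilon\le\pi^2\beta+\varepsilon\le K_J\varepsilon.$$

If $\lfloor10\psi^j(u)\rfloor=i$ and $\lfloor10\psi^{j'}(s)\rfloor=i'$, then (2.2) bounds the absolute value of the first term of (2.1) by $7/(1+|i-i'|)$. Applying the Cauchy–Schwarz inequality for each value of $i-i'$ gives
$$S\le2\varepsilon^2+98\max_{j,j'}\sum_{i,i'}\frac{p^j_i\,p^{j'}_{i'}}{(1+|i-i'|)^2}\le K_J\varepsilon^2.$$
Lemma 2.1 completes the proof. ∎

## 3. Harmonic tags and the exact minimax risk

### 3.1 Discussions on the network

By (2.2), the bias due to nonsynchronicity is at most $\Omega\,\mathcal E(\varphi)$. This suggests minimizing $\mathcal E$ among tags that run from $0$ to $1$.

Suppose that $n_j\ge2$ for all $j$, and that no point of $(0,1)$ belongs to all $J$ grids. Then $\mathcal E$ vanishes only on constants. So there is a unique minimizer $h\in H$ of $\mathcal E$ subject to
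$$h^j=0\ \text{ on }I^j_1,\qquad h^j=1\ \text{ on }I^j_{n_j}\qquad(j=1,\dots,J),$$
and $C:=\mathcal E(h)>0$. Truncation does not increase $\mathcal E$, so $0\le h\le1$.

We call $h$ the *harmonic tags*. They are the voltages of the network in which intervals $I,I'$ of different assets are joined by the conductance $|I\cap I'|/J^2$, and $C$ is its effective conductance. They depend only on the observation times, and solve the sparse linear system
$$\int_{I^j_k}(h^j-\bar h)\,dt=0,\qquad1<k<n_j.\tag{3.1}$$

To compare the network with a line, define
$$a_j(t)=\frac1{JC}\int_{t^j_1}^t(h^j-\bar h)\,ds,\qquad\hat f=\sum_ja_jf^j\quad(f\in H),\qquad\theta=\hat h.$$
By (3.1), $a_j$ vanishes at all observation times of asset $j$ in $(0,1)$. The function $\theta$ serves as a clock that measures resistance.

**Lemma 3.1.** *(i) We have $\sum_ja_j=1$ and $|a_j|\le1$. The function $\theta$ is continuous, $\theta(0)=0$, $\theta(1)=1$, and*
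$$\theta'=\Gamma(h)/C=CJ\sum_j(a_j')^2.$$

*(ii) For $f\in H$ we have $\hat f=G\circ\theta$, where $G$ is continuous, piecewise affine, and depends linearly on $f$. Moreover,*
$$C\int_0^1(G')^2\le\mathcal E(f),\qquad|f^j-\hat f|\le2J\,\Gamma(f)^{1/2}.$$

*Proof.* The function $f^j$ jumps only at zeros of $a_j$. Hence $\hat f$ is continuous and piecewise affine, with
$$\hat f'=\Gamma(h,f)/C.\tag{3.2}$$
Taking $f=h$ gives the formula for $\theta'$. Since $\theta(0)=0$, we get $\theta(1)=1$. The sum $\sum_ja_j$ has zero derivative and equals $\theta(1)$ at $t=1$, so it is identically $1$.

Let $h^j=y$ on $I=I^j_k$. Since $a_j$ vanishes at an endpoint of $I$,
$$\sup_I|a_j|\le\max_\pm\frac1{J^2C}\sum_i\int_I(h^i-y)_\pm\,dt.$$
Take $f^i=1_{\{h^i>y\}}$. Every product $(h^i-h^{i'})(f^i-f^{i'})$ is nonnegative, so
$$\frac1{J^2}\sum_i\int_I(h^i-y)_+\,dt\le\int_0^1\Gamma(h,f)\,dt=C\big(\hat f(1)-\hat f(0)\big)\le C.$$
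The choice $f^i=1_{\{h^i\ge y\}}$ treats the negative part. This proves (i).

By (3.2), $C(\hat f')^2\le\Gamma(f)\,\theta'$. Thus $\hat f$ is constant wherever $\theta$ is, and a change of variables gives the first inequality in (ii). The second follows from
$$f^j-\hat f=(f^j-\bar f)-\sum_ia_i(f^i-\bar f).\qquad∎$$

**Example 3.2 (Two assets).** Let $J=2$, and let $\tau_1<\dots<\tau_N$ be all the observation times in $(0,1)$. Put $Y_i=1/(\tau_{i+1}-\tau_i)$ if $\tau_i$ and $\tau_{i+1}$ belong to different assets, and $Y_i=0$ otherwise.

The function $a_1$ equals $0$ at the times of asset 1 and $1$ at those of asset 2. It is affine between consecutive times and constant on each side of $[\tau_1,\tau_N]$. Since $\theta'=4C(a_1')^2$,
$$\frac1C=4\sum_{i<N}Y_i,\qquad\theta(\tau_k)=\frac{\sum_{i<k}Y_i}{\sum_{i<N}Y_i}.\tag{3.3}$$
The harmonic tag of an interval is $\theta(\tau)$, where $\tau$ is the first observation of either asset after its left endpoint. Indeed, for an interval of asset $j$, either $\tau$ is interior to it and $a_j(\tau)=1$, or $h^1=h^2=\theta$ from the left endpoint up to $\tau$. So the tags advance most where the two assets trade almost simultaneously.

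### 3.2 Discussions on the sampling scheme

Consider a sequence of schemes as in Section 3.1 with $C=C_n\to0$. We usually omit the index $n$. A squared bias of order $(m^2C)^2$ balances a variance of order $1/m$ when $m$ has the order of
$$\mu:=C^{-2/5}.$$
We require the clock to run at a constant speed $r$ on the scale $1/\mu$, outside a small set.

**Assumption 3.3.** There is $r\in(0,1]$ with the following properties.

(i) For each $\eta\in(0,1)$ and all large $n$, we have $\theta(t)-\theta(s)\ge(1-\eta)r(t-s)$ whenever $t-s\ge\eta/\mu$.

(ii) There are sets $E_n$, each a union of $o(\mu)$ intervals, such that $|E_n|=o(\mu^{-1/2})$ and $\int_{[0,1]\setminus E_n}\theta'\,dt\le r+o(1)$.

When $r=1$, condition (ii) holds with $E_n=\emptyset$. For instance, (3.3) shows that two assets observed alternately on an equidistant grid satisfy the assumption with $r=1$. Two Poisson grids will give $r=1/5$.

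Put $\kappa=\pi^2C/r$. Let $e_i\in[0,1]$ be the eigenvalues of $\mathcal E$ on $(H,\|\cdot\|)$, and let $\mathcal N(\zeta)=\#\{i:e_i\le\zeta\}$. The next lemma limits the supply of functions with small energy.

**Lemma 3.4.** *Under Assumption 3.3, $\mathcal N(\kappa x^2\mu^2)\le(x+o(1))\mu$ for every fixed $x>0$.*

The cosines of the harmonic tags exhaust this supply.

**Lemma 3.5.** *Let Assumption 3.3 hold and let $m\asymp\mu$. Let $w_l$ be proportional to $\Psi((l-\frac12)/m)$, where $\Psi$ is a continuous nonincreasing probability density on $[0,1]$. Then the quantities of Lemma 2.1 for $V_{w,h}$ satisfy*
$$B\le(1+o(1))\,\kappa(rm)^2\int_0^1x^2\Psi\,dx,\qquad S\le\frac{1+o(1)}{rm}\int_0^1\Psi^2dx.$$
*Moreover, $\gamma_j:=\int_0^1\mathcal D^{j,j}(s,s)\,ds=1+O(\mu^{-3/4})$.*

These lemmas are proved in Sections A.1 and A.2.

### 3.3 Statement and a proof

Choose
$$q=(15/\kappa^2)^{1/5},\qquad m=\lceil q/r\rceil,\qquad\Psi(x)=\tfrac32(1-x^2),$$
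and define $V_n^*$ by $(V_n^*)^{j,j'}=V^{j,j'}_{w,h}/\sqrt{\gamma_j\gamma_{j'}}$. Then $V_n^*\in\mathcal Q_1$.

**Theorem 3.6 (Exact minimax risk).** *Under Assumption 3.3,*
$$\inf_{V\in\mathcal Q_1}\mathcal R_0(V)\sim\mathcal R_0(V_n^*)\sim\frac3q=\frac3{15^{1/5}}\Big(\frac{\pi^2C_n}r\Big)^{2/5}.$$
*The order is unchanged if the normalization is dropped, or if drift and stochastic volatility are allowed:*
$$\frac{3-o(1)}{(J^2+1)q}\le\inf_{V\in\mathcal Q}\mathcal R_0(V)\le\inf_{V\in\mathcal Q}\mathcal R(V)\le\mathcal R(V_n^*)\le\frac{96+o(1)}q.$$

*Proof.* Put $\zeta=\kappa q^2$, so that $\zeta^2=15/q$, and note that $q$ is a constant multiple of $\mu$. We have $\int x^2\Psi=\frac15$ and $\int\Psi^2=\frac65$. Division by $\sqrt{\gamma_j\gamma_{j'}}$ changes $B$ by $O(\mu^{-3/4})=o(\zeta)$ and $S$ by a factor $1+o(1)$. So Lemma 3.5 gives, for $V_n^*$,
$$B^2+2S\le(1+o(1))\Big(\frac{\zeta^2}{25}+\frac{12}{5q}\Big)=\frac{3+o(1)}q.$$
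Both upper bounds follow from Lemma 2.1.

Now let $V\in\mathcal Q$, and use the notation of Lemma 2.2. Let $(u_i)$ be an orthonormal eigenbasis of $\mathcal E$. Then $\int\bar u_i\bar u_{i'}\,dt=(1-e_i)\delta_{ii'}$. Writing $F=\sum_iu_iy_i$ with $y_i\in\mathbf R^L$, we get
$$\sum_i|y_i|^2\ge1-2\varepsilon,\qquad\beta=\sum_ie_i|y_i|^2,$$
$$v=\sum_{i,i'}(1-e_i)(1-e_{i'})\langle y_i,y_{i'}\rangle^2\ge\sum_i(1-e_i)^2|y_i|^4.$$

By Lemma 3.4, $\limsup\mathcal N(\zeta x)/q\le\sqrt x$ for $0<x\le1$. These ratios are dominated by the bounded sequence $\mathcal N(\zeta)/q$. Hence
$$\sum_i(1-e_i/\zeta)_+^2=\int_0^12(1-x)\,\mathcal N(\zeta x)\,dx\le\Big(\frac8{15}+o(1)\Big)q.$$
Since $1\le e_i/\zeta+(1-e_i/\zeta)_+$, two applications of the Cauchy–Schwarz inequality yield
$$1-2\varepsilon\le\frac\beta\zeta+\frac{\sqrt v}{1-\zeta}\Big(\Big(\frac8{15}+o(1)\Big)q\Big)^{1/2}\le(\beta^2+2v)^{1/2}\Big(\Big(\frac13+o(1)\Big)q\Big)^{1/2}.$$
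The terms $o(1)$ do not depend on $V$. By Lemma 2.2, $\beta^2+2v$ is at most $\varepsilon^2$ on $\mathcal Q_1$ and at most $(J^2+1)\varepsilon^2$ on $\mathcal Q$. Both lower bounds follow. ∎

The weights matter little. With equal weights and $rm\sim(9/(2\kappa^2))^{1/5}$, Lemmas 2.1 and 3.5 show that $\mathcal R_0(V_{m,h})$ is asymptotically at most $\frac56(\frac{10}3)^{1/5}<1.07$ times $3/q$.

## 4. Poisson sampling

Let the observation times in $(0,1)$ be independent Poisson processes with intensities $n\lambda_1,\dots,n\lambda_J$, where the $\lambda_j>0$ are fixed. The conditions of Section 3.1 hold with probability tending to one.

We say that Assumption 3.3 holds *in probability* if, for each $\eta$, the inequalities in (i) hold with probability tending to one, and the other limits hold in probability. Every subsequence then has a further subsequence along which the assumption holds almost surely. So Theorem 3.6 holds in probability.

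### 4.1 Discussions for two assets

The reciprocal of an exponential variable has infinite mean, and a sum of $\ell$ such terms grows like $\ell\log\ell$. The whole period contains about $n$ gaps, while a window of length $1/\mu$ contains about $n^{1/5}$. The ratio of the two logarithms explains the value of $r$ below.

**Proposition 4.1.** *If $J=2$, then $C_n^{-1}\sim8\lambda_1\lambda_2n^2\log n$ in probability, and Assumption 3.3 holds in probability with $r=1/5$.*

*Proof.* Extend the processes to $(0,\infty)$ and use the notation of Example 3.2. The gaps $\xi_i=\tau_{i+1}-\tau_i$ are independent exponential variables with rate $\Lambda=n(\lambda_1+\lambda_2)$. The asset labels are i.i.d. and independent of the gaps. Consecutive labels differ with probability $p=2\lambda_1\lambda_2/(\lambda_1+\lambda_2)^2$.

For $0<z<1$, the sequence $Y_i(z)=Y_i1_{\{\xi_i\ge z/n\}}$ is stationary and 1-dependent. Direct integration gives
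$$\mathbf EY_i(z)=p\Lambda\big(\log(1/z)+O(1)\big),\qquad\mathbf EY_i(z)^2\le\Lambda n/z.\tag{4.1}$$
Suppose $z\to0$ and $z\ge1/(n\log n)$. A sum of $O(n)$ terms then has variance $O(n^4\log n)$. Since $N/\Lambda\to1$ in probability and the terms are nonnegative, Chebyshev's inequality gives
$$\sum_{i<N}Y_i(z)\sim p\Lambda^2\log(1/z)=2\lambda_1\lambda_2n^2\log(1/z)\quad\text{in probability}.\tag{4.2}$$
For $z=1/(n\log n)$, the probability that any of these terms is truncated tends to zero. With (3.3), this proves the claim on $C_n$. In particular, $\mu$ has order $n^{4/5}(\log n)^{2/5}$.

For (ii), take $z=n^{-1/5}/\log n$. Let $E_n$ be the union of the gaps with $i<N$ and $\xi_i<z/n$. Their number is $O_{\mathbf P}(nz)=o_{\mathbf P}(\mu)$, and their total length is $O_{\mathbf P}(z^2)=o_{\mathbf P}(\mu^{-1/2})$. By (4.2),
$$\int_{[0,1]\setminus E_n}\theta'\,dt=4C\sum_{i<N}Y_i(z)\to\tfrac15.$$

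For (i), fix a small $\delta>0$ and take $z=n^{-(1-\delta)/5}$. Divide the gaps into consecutive groups of size $\ell=2\lfloor n^{1/5}/\log n\rfloor$. For independent $Z_i\ge0$ and $x>0$, the inequality $e^{-y}\le1-y+y^2/2$ $(y\ge0)$ gives
$$\mathbf P\Big(\sum Z_i\le\sum\mathbf EZ_i-x\Big)\le\exp\Big(-\frac{x^2}{2\sum\mathbf EZ_i^2}\Big).$$
Apply this to the even and the odd terms $Y_i(z)$ of a group. By (4.1), the sum of the $Y_i$ over the group is at least $\frac15(1-3\delta)p\Lambda\ell\log n$, except with probability at most $2e^{-c\ell z}$. Here $c=c(\delta,\lambda_1,\lambda_2)>0$ and $\ell z\asymp n^{\delta/5}/\log n$. By Chernoff's bound, the group has length at most $(1+\delta)\ell/\Lambda$, except with probability at most $e^{-c\ell}$.

With probability tending to one, both bounds hold for each of the first $n$ groups, these groups cover $[\tau_1,1]$, and $\tau_1\le\ell/\Lambda$. Every $[s,t]\subset[0,1]$ then contains at least $(t-s)\Lambda/((1+\delta)\ell)-3$ whole groups. As $\ell/\Lambda=o_{\mathbf P}(1/\mu)$, formula (3.3) gives
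$$\theta(t)-\theta(s)\ge\Big(\frac{1-3\delta}{1+\delta}-o_{\mathbf P}(1)\Big)\frac{t-s}5$$
uniformly over $t-s\ge\eta/\mu$. Taking $\delta$ small proves (i). ∎

### 4.2 Discussions for three or more assets

A third asset lets the current bypass a short gap between the other two. This makes the resistance integrable.

**Proposition 4.2.** *If $J\ge3$, there is $\varrho=\varrho(\lambda_1,\dots,\lambda_J)\in(0,\infty)$ such that $C_n^{-1}\sim\varrho n^2$ in probability. Assumption 3.3 holds in probability with $r=1$.*

*Proof.* Realize the scheme by rescaling to $(0,1)$ the points in $(0,n)$ of independent Poisson processes on $\mathbf R$ with intensities $\lambda_j$. Define
$$R(s,t)=\inf J\int_s^t\sum_j(\alpha_j')^2dx.$$
The infimum is over absolutely continuous $\alpha$ such that $\sum_j\alpha_j=1$ and $\alpha_j$ vanishes at the points of process $j$ in $(s,t)$. Restricting $\alpha$ to subintervals shows that $R$ is superadditive.

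The functions $a_j(\cdot/n)$ are admissible, so Lemma 3.1 gives
$$\theta(t)-\theta(s)\ge Cn\,R(ns,nt).\tag{4.3}$$
Conversely, let $\alpha$ be admissible on $[0,n]$. Then $\sum_j\alpha_j(x)h^j(x/n)$ is absolutely continuous and runs from $0$ to $1$. Hence
$$1=\int_0^n\sum_j\alpha_j'(x)\,(h^j-\bar h)(x/n)\,dx\le\Big(J\int_0^n\sum_j(\alpha_j')^2dx\Big)^{1/2}(nC)^{1/2}.$$
Together with (4.3), this shows that $C^{-1}=nR(0,n)$.

Let $d_j(x)$ be the distance from $x$ to the nearest point of process $j$, and let $d=\sum_jd_j$. The choice $\alpha_j=d_j/d$ is admissible, and $|\alpha_j'|\le(J+1)/d$. The $d_j(x)$ are independent exponential variables, so $\mathbf P(d(x)\le y)=O(y^J)$. Because $J\ge3$, we get $\mathbf E\,d(x)^{-2}<\infty$. Therefore
$$\varrho:=\sup_{T\in\mathbf N}\mathbf ER(0,T)/T<\infty.$$
Also $\varrho>0$, since $R(0,1)\ge1/J$ when every process has a point in $(0,1)$.

Kingman's theorem [12] states that an integrable superadditive process over an ergodic shift, whose means grow at most linearly, grows almost surely at the supremum of its mean rates. Thus $R(0,n)/n\to\varrho$, which proves the claim on $C_n$.

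Given $\delta>0$, choose $T$ and $K$ with $\mathbf E[R(0,T)\wedge K]\ge(1-\delta)\varrho T$. The variables $R(iT,(i+1)T)\wedge K$ are bounded and i.i.d. Apply Hoeffding's inequality and a union bound. With probability tending to one, every run of at least $n^{1/10}$ of these variables within $[0,n]$ has average at least $(1-2\delta)\varrho T$. Since $n/\mu$ has order $n^{1/5}$, superadditivity and (4.3) give (i) with $r=1$. Condition (ii) is then automatic. ∎

### 4.3 Discussions on tags that stay in their intervals

**Proposition 4.3.** *Let $J=2$. There is $c>0$ such that, with probability tending to one, $\mathcal R_0(\gamma V_{m,\varphi})\ge cn^{-4/5}$ for all $m\ge1$, all $\gamma>0$ and all $\varphi$ satisfying (A1).*

*Proof.* Apply Lemma 2.2 with $F^j=\sqrt{\gamma/m}\,(\chi_l(\varphi^j))_{l\le m}$. We may assume $\varepsilon\le\frac14$. Then $\frac12\le\int|\bar F|^2\le2\gamma$. The kernel $\langle\bar F(u),\bar F(s)\rangle$ has rank at most $m$ and trace at least $\frac12$, so $v\ge1/(4m)$. This settles the case $m\le n^{4/5}$.

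Let $m>n^{4/5}$. Place $\lfloor n/22\rfloor$ disjoint runs in $[\frac14,\frac34]$, each made of eleven consecutive cells of length $1/n$. Call a run favourable if its only observations are one of asset 1 in each of the cells $1,5,9$, and one of asset 2 in each of the cells $3,7,11$. By the law of large numbers, a fixed positive fraction of the runs is favourable, with probability tending to one.

Let $s_1<\dots<s_6$ be the times in a favourable run. Consecutive members of the chain
$$[s_1,s_3),\quad[s_2,s_4),\quad[s_3,s_5),\quad[s_4,s_6)$$
overlap in length at least $1/n$. By (A1), the first tag is at most $s_3$ and the last is at least $s_4$. So on one of the three overlaps the two tags $x,y\in[\frac14,\frac34]$ satisfy $|x-y|\ge1/(3n)$.

For equal weights and $|u|\le1$ we have $1-D(u)\ge\frac12\min(1,m^2u^2)$. For $m|u|\le1$ this follows from $1-\cos z\ge2z^2/\pi^2$ on $[-\pi,\pi]$, and otherwise from (2.2). On the overlap just found, (2.1) and (2.2) now give
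$$|F^1-F^2|^2\ge\gamma\Big(2-2D(x-y)-\frac4m\Big)\ge\frac14\Big(\frac{n^{-2/5}}9-4n^{-4/5}\Big)$$
for large $n$. Summing over the favourable runs gives $\beta\ge c'n^{-2/5}$ for some $c'>0$. Since $\varepsilon\ge\beta/2$, the proof is complete. ∎

### 4.4 Statement and a proof

**Theorem 4.4 (Poisson sampling).** *Define $V_n^*$ with $r=1/5$ if $J=2$, and with $r=1$ if $J\ge3$. Then, in probability,*
$$\inf_{V\in\mathcal Q_1}\mathcal R_0(V)\sim\mathcal R_0(V_n^*)\sim\frac3{15^{1/5}}\times\begin{cases}\Big(\dfrac{5\pi^2}{8\lambda_1\lambda_2\,n^2\log n}\Big)^{2/5},&J=2,\\[3mm]\Big(\dfrac{\pi^2}{\varrho\,n^2}\Big)^{2/5},&J\ge3.\end{cases}$$
*The quantities $\inf_{\mathcal Q}\mathcal R_0$, $\inf_{\mathcal Q}\mathcal R$ and $\mathcal R(V_n^*)$ have the same order.*

*If $J=2$, there is $c>0$ such that, with probability tending to one,*
$$\mathcal R_0(\gamma V_{m,\varphi})\ge c\,(\log n)^{2/5}\,\mathcal R(V_n^*)$$
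*for all $m\ge1$, all $\gamma>0$ and all $\varphi$ satisfying (A1).*

*Proof.* Insert Propositions 4.1 and 4.2 into Theorem 3.6. The last assertion then follows from Proposition 4.3. ∎

The estimator $V_n^*$ is computed from the data alone. It requires neither the intensities nor the constant $\varrho$.

## A. Appendices

### A.1 A proof of Lemma 3.4

Fix $y>x$ and $\delta>0$. Divide $[0,1]$ into $M=\lceil y\mu\rceil$ equal blocks. By Assumption 3.3 (i), there are $\delta_n\to0$ such that
$$\theta(t)-\theta(s)\ge r(t-s)-\delta_n/M\qquad(0\le t-s\le1/M).\tag{A.1}$$
Call a block $U$ *good* if $|\theta(U)|\le(r+\delta)/M$.

Only $o(M)$ blocks meet $E_n$. The increments of $\theta$ on the others are each at least $(r-\delta_n)/M$, and their sum is at most $r+o(1)$. So the number of bad blocks is at most $\epsilon_n^2M$, for some positive $\epsilon_n\to0$.

Write $\hat f=G\circ\theta$ as in Lemma 3.1, and put $c_\delta=(\sqrt{r+\delta}/\pi+\sqrt{2\delta})^2$. We shall impose linear conditions on $f$ so that
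$$\int_U\hat f^2dt\le\frac{c_\delta}{M^2}\int_{\theta(U)}(G')^2\tag{A.2}$$
for every member $U$ of a partition of $[0,1]$.

*Good blocks.* On a good block $U=[s,s+1/M]$, impose $\int_{\theta(U)}G=0$. Let $\tilde\theta$ be the affine function that agrees with $\theta$ at the endpoints of $U$. Apply (A.1) on both sides of $t\in U$. It shows that $\theta(t)-\theta(s)-r(t-s)$ lies in $[-\delta_n/M,(\delta+\delta_n)/M]$. The same holds for $\tilde\theta$. So $|\theta-\tilde\theta|\le2\delta/M$ for large $n$, and
$$\int_U\big(G(\theta)-G(\tilde\theta)\big)^2dt\le\frac{2\delta}{M^2}\int_{\theta(U)}(G')^2.$$
The Poincaré inequality for functions of mean zero on an interval gives
$$\int_UG(\tilde\theta)^2dt=\frac1{M|\theta(U)|}\int_{\theta(U)}G^2\le\frac{r+\delta}{\pi^2M^2}\int_{\theta(U)}(G')^2.$$
These two bounds imply (A.2).

*Bad blocks.* Cut each bad block into $\lceil1/\epsilon_n\rceil$ equal pieces. Cut again where $\theta$ first reaches each multiple of $c_\delta/(\epsilon_nM)$. This produces $O(\epsilon_nM)$ pieces $U$ in total, each with $|U|\,|\theta(U)|\le c_\delta/M^2$. Require $\hat f$ to vanish at the left endpoint of each piece. Then (A.2) follows from the Cauchy–Schwarz inequality.

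We have imposed at most $M+o(M)$ conditions. On the resulting subspace, (A.2) and Lemma 3.1 (ii) give
$$\|f\|\le\Big(\sqrt{\frac{c_\delta}{CM^2}}+2J\Big)\mathcal E(f)^{1/2}.$$
Since $CM^2\to0$, we obtain $\mathcal E(f)\ge(1-o(1))\,c_\delta^{-1}Cy^2\mu^2\|f\|^2$ there. As $\delta\to0$ we have $c_\delta\to r/\pi^2$. So for small $\delta$ and large $n$ the coefficient exceeds $\kappa x^2\mu^2$. The min–max principle gives $\mathcal N(\kappa x^2\mu^2)\le(y+o(1))\mu$. Let $y\downarrow x$. ∎

### A.2 A proof of Lemma 3.5

We have $C=\mu^{-5/2}$, $w_1=O(1/\mu)$, and
$$\Omega\sim\pi^2m^2\int x^2\Psi,\qquad\sum_lw_l^2\sim\frac1m\int\Psi^2.$$
By Lemma 3.1,
$$\int_0^1(h^j-\theta)^2dt\le4J^2C.\tag{A.3}$$

*The distribution of the tags.* By Assumption 3.3 (i), for large $n$ every interval $A$ satisfies
$$|\{\theta\in A\}|\le\max\Big(\frac\eta\mu,\frac{|A|}{(1-\eta)r}\Big).\tag{A.4}$$
By (A.3), the set $\{|h^j-\theta|>\mu^{-3/4}\}$ has measure $O(1/\mu)$. So, for $g=\theta$ or $g=h^j$,
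$$|\{g\in A\}|=O(\mu^{-3/4})\quad\text{uniformly over intervals with }|A|\le\mu^{-3/4}.\tag{A.5}$$
If $\tilde g$ takes values in $[0,1]$, then $\operatorname{dist}(g+\tilde g,2\mathbf Z)\ge\min(g,1-g)$. Divide the range of $g$ into intervals of length $\mu^{-3/4}$. Then (2.2) and (A.5) give
$$\int_0^1|D(g+\tilde g)|\,dt=O(\mu^{-3/4}+\mu^{-1}\log\mu)=O(\mu^{-3/4}).\tag{A.6}$$
In particular, $\gamma_j=1+\int D(2h^j)\,dt=1+O(\mu^{-3/4})$.

*The bound on $B$.* Use the first part of (2.2) outside $E_n$, and $1-D\le2$ on $E_n$. Since $\Gamma(h)=C\theta'$,
$$B\le\Omega C\int_{[0,1]\setminus E_n}\theta'\,dt+2|E_n|+O(\mu^{-3/4})\le(1+o(1))\,\Omega Cr.$$
Here we used $\Omega C\asymp\mu^{-1/2}$. This is the stated bound.

*The bound on $S$.* We use Gallagher's argument for the large sieve [10]. Let $P$ lie in the span of $\chi_1,\dots,\chi_m$. The $\chi_l$ are orthonormal in $L^2[0,1]$, as are the $\chi_l'/\omega_l$. Hence $\|P'\|_2\le\pi m\|P\|_2$. On an interval $A$,
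$$\sup_AP^2\le\frac1{|A|}\int_AP^2+2\int_A|PP'|.$$
Suppose that $|\{g\in A\}|\le K|A|$ for each of the $M$ equal subintervals $A$ of $[0,1]$. Summing over them gives
$$\int_0^1P(g)^2dt\le K\Big(1+\frac{2\pi m}M\Big)\|P\|_2^2.\tag{A.7}$$
For $g=\theta$, take $M=\lfloor\mu/\eta\rfloor$ and use (A.4). Since $\eta$ is arbitrary, the coefficient of $\|P\|_2^2$ can be taken to be $(1+o(1))/r$. For $g=h^j$, take $M=m$ and use (A.5). The coefficient is then $O(\mu^{1/4})$.

Define $T_g:\mathbf R^m\to L^2[0,1]$ by $T_gy=\sum_l\sqrt{w_l}\,y_l\,\chi_l(g)$. The operator $T_{h^j}T_{h^{j'}}^*$ has kernel $\mathcal D^{j,j'}$. By (A.7) and (A.3),
$$\|T_\theta\|_{\rm op}+\|T_{h^j}\|_{\rm op}=O(\mu^{-3/8}),\qquad\|T_{h^j}-T_\theta\|_{\rm HS}^2\le8J^2\Omega C=O(\mu^{-1/2}).$$
Consequently,
$$\|T_{h^j}T_{h^{j'}}^*-T_\theta T_\theta^*\|_{\rm HS}=O(\mu^{-5/8})=o(\mu^{-1/2}).\tag{A.8}$$

Finally, for each $s$ apply (A.7) with $g=\theta$ and $P=\sum_lw_l\chi_l(\theta(s))\chi_l$. This gives
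$$\|T_\theta T_\theta^*\|_{\rm HS}^2\le\frac{1+o(1)}r\int_0^1\sum_lw_l^2\big(1+\cos(2\omega_l\theta(s))\big)\,ds=\frac{1+o(1)}r\sum_lw_l^2.$$
The last step is (A.6) for the weights proportional to $w_l^2$. Together with (A.8), this proves the bound on $S$. ∎
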